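# Sample complexity of telling causal from anticausal dynamics under random switching modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-causal system with random switching modes (NCS-RSM) adds the outputs of a forward and a backward linear recursion, each governed by its own hidden i.i.d. mode sequence. Zhang, Yu and Fabiani state an identification rate $\mathcal O(\sqrt{\log T/T})$ for this model. We show how many samples may be needed before any such rate takes effect. Consider scalar subsystems with $m$ modes each, whose stationary variances have standard deviation at least $\varepsilon$. We construct two stable systems, with different output laws and with gains a constant apart, that take order $\varepsilon^{-4m}$ samples to distinguish. With order $\varepsilon^{-2}$ modes, at least $\exp(c/\varepsilon^2)$ samples are needed. The construction applies Gauss quadrature to a non-Gaussian switching system that is exactly reversible. Conversely, when the modes lie within $\mathcal O(\varepsilon)$ of two distinct nominal models, a moment test finds the causal subsystem from $\mathcal O(\varepsilon^{-2m^2})$ samples. It attains the optimal order $\varepsilon^{-4m}$ if $m=2$, if the modes are collinear, or if the smaller nominal gain is sufficiently small.

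## 1. Introduction

Identifying a non-causal model involves a decision that has no counterpart for causal ones: each part of the observed dynamics must be assigned a direction of time. A wrong assignment exchanges the parameters of two subsystems. The resulting error is large, however accurately each subsystem has been fitted.

Zhang, Yu and Fabiani [1] introduced the NCS-RSM, in which both subsystems switch at random and only a noisy sum of their outputs is measured. Without switching, a stationary scalar Gaussian recursion has the same law in both directions. All information about the assignment therefore comes from the hidden modes. This paper asks how small that information can be.

### 1.1. Literature review

An expectation-maximization method for NCS-RSM is proposed in [1], with a stated error $\mathcal O(\sqrt{\log T/T})$ for the system matrices. The analysis builds on switched least squares with observed states and modes [2]. It is asymptotic for a fixed system and gives no lower bound.

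For linear time-invariant processes, the direction of time is essentially identifiable exactly when the process is non-Gaussian. See [3, 4, 5] for the scalar case and [6] for vector processes. Janzing [7] relates the asymmetry to entropy production. These works do not treat switching gains or give minimax sample sizes.

The closest quantitative results concern independent samples from finite mixtures. For Gaussian location mixtures with $m$ components, the optimal rate is $T^{-1/(4m-2)}$ with known variance [8, 9] and $T^{-1/(4m)}$ with unknown variance [9]. We borrow from [9, 10] the use of Gauss quadrature, moment matching and polynomial interpolation. Those lower bounds concern errors comparable to the distance between components, whereas the error here remains constant as the modes approach each other.

Our construction needs a reversible, non-Gaussian process to approximate. Reversible autoregressions with Student marginals are known [11], and generalized inverse Gaussian (GIG) variance-mean mixtures are classical [12]. The symmetry that we use is a form of the Matsumoto–Yor property [13, 14]; see [15] for a related property of $2\times2$ precision matrices. We do not claim that symmetry as new. To our knowledge, its use for lower bounds and the sample complexities below are new.

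### 1.2. Summary of contribution

All results concern scalar subsystems. Let $\varepsilon$ be a lower bound on the standard deviation of the stationary variances of the modes.

1. For every $m\ge2$, we construct two stable NCS-RSM with different output laws, on which estimating the causal gains to a fixed accuracy takes $\Omega(\varepsilon^{-4m})$ samples. The bound is explicit in $m$ and becomes $\exp(c/\varepsilon^2)$ for $m$ of order $\varepsilon^{-2}$.
2. For modes within $\mathcal O(\varepsilon)$ of two distinct nominal models, $\mathcal O(\varepsilon^{-2m^2})$ noisy outputs suffice.
3. On that class, the exponent $4m$ is exact in three cases: $m=2$; collinear modes; and arbitrary modes when the smaller nominal gain is below a threshold depending on the class.

### 1.3. Paper organization

Section 2 sets up the problem. Section 3 contains the lower bound and Section 4 the upper bounds. Section 5 gives two examples. The proofs are in Appendix A.

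*Notation:* $\mathrm{TV}$ is the total variation distance. The $r$-th cumulant of $Z$ is $\kappa_r(Z)$. For a pair $(\alpha,\beta)$, $\kappa_{l,j}$ is the joint cumulant of $l$ copies of $\alpha$ and $j$ copies of $\beta$. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$ or $T$. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2. Mathematical formulation

### 2.1. System model description

We study the model of [1] with scalar states and unit output gains:

$$
\begin{aligned}
x_c(t)&=A_c(s_c(t))\,x_c(t-1)+\Sigma_c(s_c(t))^{1/2}e_c(t),\\
x_a(t)&=A_a(s_a(t))\,x_a(t+1)+\Sigma_a(s_a(t))^{1/2}e_a(t),\\
y(t)&=x_c(t)+x_a(t)+\Sigma_o^{1/2}e_o(t).
\end{aligned}\tag{1}
$$

**Standing Assumption 1.** The sequences $s_c,s_a,e_c,e_a,e_o$ are mutually independent, and each is i.i.d. The modes take values in $\{1,\dots,m\}$ and the noises are standard normal. Every gain has modulus below one, every process-noise variance is positive, and the states are the stationary solutions of (1).

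For $\Sigma_o>0$, such systems meet the stability, noise and switching assumptions of [1]. Known boundary states, which [1] also assumes, are treated in Remark 2.

A *subsystem* is a list $G=\{(\pi_i,A_i,\Sigma_i)\}_{i=1}^m$ of mode probabilities, gains and noise variances. A model is a triple $\theta=(G_c,G_a,\Sigma_o)$. In law, running $G$ anticausally gives the time reversal of running it causally.

On its own, mode $i$ would have stationary variance $P_i=\Sigma_i/(1-A_i^2)$. The *spread* $D(G)$ is the standard deviation of $P_i$ under $\pi$.

If all $P_i$ equal $P$, the causal state is Gaussian given the modes, with covariances $P\prod_{t<j\le t'}A_{s(j)}$. Its law is then invariant under time reversal. A positive spread is thus necessary for finding the direction.

### 2.2. Problem statement

Fix nominal gains $0<a_1<a_2<1$ and put $\gamma=(a_2-a_1)/4$.

**Definition 1.** An estimator based on $y(1),\dots,y(T)$ *succeeds* on $\theta$ if, with probability at least $3/4$, it satisfies $\max_i|\hat A_c(i)-A_c(i)|<\gamma$ for some labelling of the modes.

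This asks only for a fixed accuracy. To state matching bounds, fix $m\ge2$ and $K\ge2\sqrt m$. Let $\mathcal G(a,\varepsilon)$ consist of the subsystems with

$$
|A_i-a|\le K\varepsilon,\qquad |\Sigma_i-(1-a^2)|\le K\varepsilon\quad(i=1,\dots,m),\qquad D(G)\ge\varepsilon .
$$

Define

$$
\Theta_{12}(\varepsilon)=\mathcal G(a_1,\varepsilon)\times\mathcal G(a_2,\varepsilon)\times[0,1],\qquad
\Theta_{21}(\varepsilon)=\mathcal G(a_2,\varepsilon)\times\mathcal G(a_1,\varepsilon)\times[0,1].
$$

Let $T^\star(\varepsilon)$ be the least $T$ for which one estimator succeeds on all of $\Theta_{12}(\varepsilon)\cup\Theta_{21}(\varepsilon)$.

Let $T^\star_{\rm lin}(\varepsilon)$ be the same quantity when the points $(A_i,\Sigma_i)$ of each subsystem must lie on a line, which need not be known. This covers modes that are the levels of one affine scheduling parameter.

## 3. A lower bound for identifying NCS-RSM

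### 3.1. A reversible system with a continuum of modes

Fix $a\in(0,1)$ and write $q=a^2$. We use modes whose gain and noise variance are proportional:

$$
(A,\Sigma)=\big(a\tau,\,(1-q)\tau\big),\qquad\tau>0.\tag{2}
$$

Let $p_\tau(x,\cdot)$ be the density of $\mathcal N(a\tau x,(1-q)\tau)$. Drawing $\tau$ independently at each step from a law $\mu$ gives a Markov chain with kernel $p_\mu=\int p_\tau\,d\mu(\tau)$. Let $\mu_\varepsilon$ be the GIG law with density proportional to

$$
\tau^{-1-\lambda}\exp\Big(-\lambda\,\frac{\tau^{-1}+q\tau}{1-q}\Big),\qquad\lambda=\varepsilon^{-2}.\tag{3}
$$

**Lemma 1.** *The kernel $p_{\mu_\varepsilon}$ is reversible with respect to the Student density $f(x)\propto(2\lambda+x^2)^{-\lambda-1/2}$.*

### 3.2. Reduction to finitely many stable modes

We recall Gauss quadrature [16, Ch. III]. Let $\mu$ be a probability law with infinite support in a compact interval. Its monic orthogonal polynomial of degree $m$ has $m$ distinct zeros in that interval. These zeros carry a unique probability law with the same moments as $\mu$ up to order $2m-1$, and all its weights are positive.

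For a small constant $\delta$, let $\bar\mu_\varepsilon$ be $\mu_\varepsilon$ conditioned on $|\tau-1|\le\delta$. Let $\mu_{m,\varepsilon}$ be the $m$-point Gauss quadrature of $\bar\mu_\varepsilon$. Through (2), it defines a subsystem $G^{m,\varepsilon}(a)$. Put $\omega=(1+q)/(1-q)$.

**Lemma 2.** *For every sufficiently small $\delta>0$ there are $C_0,C,\varepsilon_0$, depending only on $a$ and $\delta$, with the following property. For all $m\ge2$, $\varepsilon\le\varepsilon_0$ and $T\ge1$, the subsystem $G^{m,\varepsilon}(a)$ has spread at least $\varepsilon$, and its stationary causal state satisfies*

$$
\mathrm{TV}\big((x(1),\dots,x(T)),\,(x(T),\dots,x(1))\big)\le C\sqrt{T\eta^2+\eta},\qquad\eta=(C_0m\varepsilon^2)^m .
$$

*For fixed $m$ and $\varepsilon\to0$, the atoms and weights of $(\tau-1)/\varepsilon$ converge to those of the $m$-point Gauss–Hermite quadrature of $\mathcal N(0,1/\omega)$.*

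Applying this at both nominal gains gives the main lower bound.

**Theorem 1.** *There are $C_0,C,\varepsilon_0$ and $\rho<1$, depending only on $a_1,a_2$, with the following property. For all $m\ge2$ and $\varepsilon\le\varepsilon_0$ there are subsystems $G_1,G_2$, each with $m$ distinct collinear modes of positive probability, such that:*

1. *$D(G_j)\ge\varepsilon$, and the gains of $G_j$ lie in $(0,\rho]$ and within $\gamma$ of $a_j$.*
2. *For every $\Sigma_o\ge0$, the models $\theta=(G_1,G_2,\Sigma_o)$ and $\theta'=(G_2,G_1,\Sigma_o)$ have different output laws.*
3. *For every $T$, their laws of $y(1),\dots,y(T)$ satisfy*
$$
\mathrm{TV}\le C\sqrt{T\eta^2+\eta},\qquad\eta=(C_0m\varepsilon^2)^m.\tag{4}
$$
4. *For fixed $m$ and all sufficiently small $\varepsilon$, $G_j\in\mathcal G(a_j,\varepsilon)$.*

*Consequently, for small $\varepsilon$, no estimator succeeds on both models in either of these cases:*

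- *$m$ is fixed and $T\le c_m\varepsilon^{-4m}$;*
- *$m=\lfloor1/(\mathrm eC_0\varepsilon^2)\rfloor$ and $T\le\exp(c/\varepsilon^2)$.*

**Remark 1.** Suppose that an estimator has error at most $\Gamma\sqrt{\log T/T}$ with probability $3/4$, for each $T\ge2$ and on both models. For fixed $m$, Theorem 1 forces
$$
\Gamma\ge c_m\,\varepsilon^{-2m}/\sqrt{\log(1/\varepsilon)}.
$$
Thus the rate in [1] cannot be made uniform by bounding the stability margin and the noise levels. Nor can its constant be $\mathcal O(\varepsilon^{-k})$ with $k$ independent of $m$. The proof also shows that (4) holds when both state trajectories are revealed without noise, provided that they are not labelled as causal or anticausal.

**Remark 2.** The obstruction persists with the known boundary states $x_c(0)=x_a(T+1)=0$. Whenever the right side of (4) is at most $1/4$, every estimator has error at least $\gamma$ on one of the two models, with probability at least a constant $c(a_1,a_2)>0$.

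## 4. Sharpness of the lower bound

### 4.1. The moment test

For $k\ge2$, let

$$
\mathbf m_k(\theta)=\big(\mathbb E_\theta[y(0)^iy(h)^j]\big)_{i+j\le2k,\ 0\le h\le3}.
$$

The test estimates this vector by time averages. If the estimate is closer to $\mathbf m_k(\Theta_{12}(\varepsilon))$ than to $\mathbf m_k(\Theta_{21}(\varepsilon))$, it returns $a_1$ for every causal gain. Otherwise it returns $a_2$.

We must bound the distance between these two sets from below. The next lemma describes what happens if that distance is $o(\varepsilon^k)$.

**Lemma 3.** *Let $\varepsilon_n\to0$, $\theta_n\in\Theta_{12}(\varepsilon_n)$ and $\theta_n'\in\Theta_{21}(\varepsilon_n)$, with $\|\mathbf m_k(\theta_n)-\mathbf m_k(\theta_n')\|=o(\varepsilon_n^k)$. Put $a=a_1$ and $q=a^2$. For a random causal mode $(A,\Sigma)$ of $\theta_n$, set*

$$
\alpha_n=(A-a)/\varepsilon_n,\qquad\beta_n=(A^2+\Sigma-1)/\varepsilon_n.\tag{5}
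$$

*Along a subsequence, $(\alpha_n,\beta_n)$ converges in law to a pair $(\alpha,\beta)$ that takes at most $m$ values, with $|\beta|\le3K$ and $\operatorname{Var}\beta\ge(1-q)^2$. With $\varphi_r=\kappa_r(\beta)/(1-q^r)$, this pair satisfies*

$$
\kappa_{1,r-1}=a(1-q^{r-1})\varphi_r,\qquad2\le r\le k,\tag{6}
$$

$$
\kappa_{2,r-2}=\frac{2r-1}{2(r-1)}\,q(1-q^{r-2})\varphi_r,\qquad3\le r\le k.\tag{7}
$$

### 4.2. Sample complexity

A law with $m$ atoms can satisfy only a limited number of these relations.

**Lemma 4.** *Let $a\in(0,1)$ and $q=a^2$. Let $(\alpha,\beta)$ take at most $m$ values, with $|\beta|\le3K$ and $\operatorname{Var}\beta\ge(1-q)^2$.*

1. *Relation (6) fails for some $r\le m^2$.*
2. *If the values are collinear, (6) fails for some $r\le2m$.*
3. *There is $a_\star(m,K)>0$ such that, if $a\le a_\star$, then (6) or (7) fails for some $r\le2m$.*

**Theorem 2.** *Fix $m\ge2$, $K\ge2\sqrt m$ and $0<a_1<a_2<1$. For all sufficiently small $\varepsilon$,*

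$$
c\,\varepsilon^{-4m}\le T^\star(\varepsilon)\le C\varepsilon^{-2m^2},\qquad T^\star_{\rm lin}(\varepsilon)\asymp\varepsilon^{-4m}.
$$

*If $m=2$ or $a_1\le a_\star(m,K)$, then also $T^\star(\varepsilon)\asymp\varepsilon^{-4m}$. The constants depend only on $m,K,a_1,a_2$.*

## 5. Examples

### 5.1. Example 1: Gain and variance switch together

For $m=2$, the subsystems of Theorem 1 have modes (2) with $\tau=1\pm\varepsilon/\sqrt\omega+o(\varepsilon)$, and probabilities tending to $1/2$. Distinguishing the two models takes order $\varepsilon^{-8}$ samples.

For $m=3$, the levels are $1+o(\varepsilon)$ and $1\pm\varepsilon\sqrt{3/\omega}+o(\varepsilon)$, with probabilities tending to $2/3$, $1/6$ and $1/6$. The order is then $\varepsilon^{-12}$. The difficulty is therefore not caused by rare modes.

In both cases the fourth cumulant of $y(t)$ is at least $c\varepsilon^2$, by (A.5) below with $r=2$ and $h=0$. Non-Gaussianity is thus detectable from $\mathcal O(\varepsilon^{-4})$ samples, far fewer than the direction requires.

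### 5.2. Example 2: Only one parameter switches

Restrict the class to subsystems whose gain does not switch. These are linear autoregressions with non-Gaussian noise, as in [3, 4, 5]. In Lemma 3, $\alpha$ is then constant, so $\kappa_{1,1}=0$.

If instead the noise variance does not switch, then $\beta-2a\alpha$ is constant, so $\kappa_{1,1}=\kappa_2(\beta)/(2a)$.

Both values differ from the value $a\kappa_2(\beta)/(1+q)$ required by (6) at $r=2$. The proof of Theorem 2 with $k=2$ shows that $\mathcal O(\varepsilon^{-4})$ samples suffice on either subclass, for every fixed $m$. The growing exponent requires both parameters to switch.

## 6. Conclusion

Deciding which part of an NCS-RSM is causal can take order $\varepsilon^{-4m}$ samples, even for scalar subsystems with uniformly stable modes. Below that sample size, no method attains even a fixed accuracy for the gains on both of our models.

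On the local class of Section 2.2, the exponent is exact for two modes, for collinear modes, and for a sufficiently small nominal gain $a_1$. For $m\ge3$, non-collinear modes and $a_1>a_\star$, we have only placed it between $4m$ and $2m^2$. We have not proved an upper bound matching $\exp(c/\varepsilon^2)$.

## Appendix A. Technical proofs

### Proof of Lemma 1

Put $X=2\lambda+x^2$ and $X'=2\lambda+x'^2$. Expanding the square in $p_\tau$ and using (3) gives

$$
p_{\mu_\varepsilon}(x,x')\propto e^{axx'/(1-q)}\int_0^\infty\tau^{-\lambda-3/2}\exp\Big(-\frac{X'/\tau+qX\tau}{2(1-q)}\Big)d\tau,
$$

with a constant independent of $x$ and $x'$. Substitute $\tau=w\sqrt{X'/X}$ and multiply by $f(x)\propto X^{-\lambda-1/2}$. The result is proportional to

$$
e^{axx'/(1-q)}(XX')^{-(2\lambda+1)/4}\int_0^\infty w^{-\lambda-3/2}\exp\Big(-\sqrt{XX'}\,\frac{w^{-1}+qw}{2(1-q)}\Big)dw,
$$

which is symmetric in $x$ and $x'$. ∎

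### Proof of Lemma 2

Mode (2) has stationary variance $P(\tau)=(1-q)\tau/(1-q\tau^2)$, with $P(1)=1$ and $P'(1)=\omega>1$. Take $\delta<1/24$ so small that

$$
\rho:=a(1+\delta)<1,\qquad P(1+\delta)\le2,\qquad\frac{48\delta q}{1-q}<1,\qquad P'\ge\omega^{3/4}\ \text{on }[1-\delta,1+\delta].
$$

Constants in this proof do not depend on $m$.

*Step 1: the mixing law.* Under $\mu_\varepsilon$, the variable $u=\log\tau$ has density proportional to $e^{-I(u)/\varepsilon^2}$, where

$$
I(u)=u+\frac{e^{-u}+qe^u}{1-q},\qquad I'(0)=0,\qquad I''(0)=\omega,\qquad I''\ge\frac{2a}{1-q}.
$$

The function $z\mapsto\exp(-(I(\varepsilon z)-I(0))/\varepsilon^2)$ is at most $e^{-az^2/(1-q)}$ and tends to $e^{-\omega z^2/2}$. By dominated convergence, its integral has a positive limit. Hence, for small $\varepsilon$, the density of $u/\varepsilon$ is at most $Ce^{-cz^2}$.

Put $s=\tau-1$, and note that $|s|\le2|u|$ when $|s|\le\delta$. It follows that

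$$
\mu_\varepsilon(|s|>\delta)\le Ce^{-c/\varepsilon^2},\qquad\int s^{2m}d\bar\mu_\varepsilon\le(Cm\varepsilon^2)^m.
$$

It also follows that each moment of $s/\varepsilon$ under $\bar\mu_\varepsilon$ converges to that of $\mathcal N(0,1/\omega)$.

Since $e^{-v}\le(2m/v)^{2m}$ for $v>0$, we can choose $C_0$ so that, for all $m$,

$$
\mu_\varepsilon(|s|>\delta)\le\eta^2,\qquad4\delta^{-2m}\int s^{2m}d\bar\mu_\varepsilon\le\eta.\tag{A.1}
$$

The square of the monic orthogonal polynomial of degree $m$ has integral zero under $\mu_{m,\varepsilon}$ and a positive integral under $\bar\mu_\varepsilon$. All lower moments agree, so

$$
\int s^{2m}d\mu_{m,\varepsilon}\le\int s^{2m}d\bar\mu_\varepsilon.\tag{A.2}
$$

For $m\ge2$, the quadrature preserves the variance of $\tau$. The squared spread is therefore at least
$$
\omega^{3/2}\operatorname{Var}_{\bar\mu_\varepsilon}\tau=\omega^{1/2}\varepsilon^2(1+o(1)),
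$$
which exceeds $\varepsilon^2$ for small $\varepsilon$, uniformly in $m$.

For fixed $m$, quadrature nodes and weights are continuous functions of the moments near a nondegenerate Gaussian law. This proves the last claim of the lemma.

*Step 2: one transition.* Put $z=(x'-ax)/\sqrt{1-q}$, $\vartheta=ax/\sqrt{1-q}$ and $R=z^2+\vartheta^2$. Then

$$
\ell(s):=\frac{p_{1+s}(x,x')}{p_1(x,x')}=(1+s)^{-1/2}\exp\frac{sz^2+2s\vartheta z-s^2\vartheta^2}{2(1+s)}.
$$

For complex $|s|\le2\delta$, the exponent has modulus at most $4\delta R$, so $|\ell(s)|\le2e^{4\delta R}$. For real $|s|\le\delta$, we have $\ell(s)\ge\frac12e^{-4\delta R}$, and Cauchy's estimate gives

$$
|\ell^{(2m)}(s)|/(2m)!\le2\delta^{-2m}e^{4\delta R}.
$$

Expand $\ell$ at zero to order $2m-1$. The Taylor polynomial has the same integral under both mixing laws. By (A.1) and (A.2),

$$
\Big|\int\ell\,d\mu_{m,\varepsilon}-\int\ell\,d\bar\mu_\varepsilon\Big|\le\eta\,e^{4\delta R}.
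$$

Under $p_1(x,\cdot)$, the variable $z$ is standard normal. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we obtain

$$
\mathrm{KL}\big(p_{\mu_{m,\varepsilon}}(x,\cdot)\,\|\,p_{\bar\mu_\varepsilon}(x,\cdot)\big)\le2\eta^2\,\mathbb E_z\,e^{12\delta R}\le C\eta^2\exp\frac{12\delta qx^2}{1-q}.\tag{A.3}
$$

*Step 3: trajectories.* We may assume $T\eta^2+\eta\le1$. Let $N=\lceil1/\eta\rceil$. Consider the following five laws of $(x(1),\dots,x(T))$.

| Law | Mixing law | Distribution of $x(-N)$ |
|---|---|---|
| $Q_1$ | $\mu_{m,\varepsilon}$ | stationary |
| $Q_2$ | $\mu_{m,\varepsilon}$ | point mass at $0$ |
| $Q_3$ | $\bar\mu_\varepsilon$ | point mass at $0$ |
| $Q_4$ | $\bar\mu_\varepsilon$ | Student density $f$ |
| $Q_5$ | $\mu_\varepsilon$ | Student density $f$ |

Condition on levels in $[1-\delta,1+\delta]$. Changing $x(-N)$ from $0$ to $w$ shifts the Gaussian variable $x(1)$ by at most $\rho^N|w|$. Its variance is unchanged and is at least $(1-q)/2$. Later transitions use the same kernel, and both random initial states have bounded variance. Thus

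$$
\mathrm{TV}(Q_1,Q_2)+\mathrm{TV}(Q_3,Q_4)\le C\rho^N\le C\eta.
$$

In the chain defining $Q_2$, each state is conditionally centered Gaussian with variance at most $2$. By the choice of $\delta$, the expectation of (A.3) is at most $C\eta^2$. The chain rule and Pinsker's inequality give

$$
\mathrm{TV}(Q_2,Q_3)\le C\eta\sqrt{T+N}.
$$

Coupling the levels and using (A.1) gives $\mathrm{TV}(Q_4,Q_5)\le(T+N)\eta^2$.

Since $N\eta^2\le2\eta$, these bounds add up to $\mathrm{TV}(Q_1,Q_5)\le C\sqrt{T\eta^2+\eta}$. By Lemma 1, $Q_5$ is invariant under reversal. The distance from $Q_1$ to its reversal is therefore at most $2\,\mathrm{TV}(Q_1,Q_5)$. ∎

### Proof of Theorem 1

Take $G_j=G^{m,\varepsilon}(a_j)$ with a common small $\delta\le\gamma$. Item 1 follows from Lemma 2.

The zeros of the $m$-th probabilists' Hermite polynomial are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. They have modulus below $2\sqrt m\le K$. The last claim of Lemma 2 therefore gives item 4.

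Let $U$ and $W$ be the independent state trajectories of $G_1$ and $G_2$. Passing from $\theta$ to $\theta'$ reverses each in law. By Lemma 2, the two laws of $(U,W)$ satisfy (4). The output is obtained from $(U,W)$ in the same way under both models, which proves item 3.

For item 2, we compare Gaussian tails. For a random variable $Z$, let
$$
\mathcal V(Z)=\lim_{v\to\infty}2v^{-2}\log\mathbb Ee^{vZ}.
$$
This quantity is additive over independent summands. For a centered Gaussian mixture with bounded variances, it is the essential supremum of the variance.

Consider one subsystem, run causally. Let $A_-<A_+$ be its extreme gains and $P_+$ the stationary variance of the top mode. The conditional variance of $x(0)$ is independent of the next mode and has essential supremum $P_+$. Hence

$$
\mathcal V(\xi_0x(0)+\xi_1x(1))=\max_i\big[P_+(\xi_0+A_i\xi_1)^2+\Sigma_i\xi_1^2\big].
$$

The bracket is convex in $\tau$, so the maximum is attained at an extreme mode. By (2), $\Sigma_i=A_iP_+(1/A_+-A_+)$. The maximum therefore equals

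$$
P_+(\xi_0^2+2A_+\xi_0\xi_1+\xi_1^2)+d\,(-\xi_0\xi_1-w\xi_1^2)_+,
$$

where $d=2P_+(A_+-A_-)>0$ and $w=(A_-+1/A_+)/2$. For an anticausal subsystem, exchange $\xi_0$ and $\xi_1$.

As $\delta\to0$, the value $w_j$ for $G_j$ tends to $(a_j+1/a_j)/2$, uniformly in $m$ and $\varepsilon$. We can thus fix $\delta$ so that $w_1>w_2>1$.

Take $\xi_1=1$ and $\xi_0\in(-w_1,-w_2)$. The quadratic terms are the same under both models. The positive part is nonzero only when $G_2$ runs causally. Hence $\mathcal V(\xi_0y(0)+y(1))$ differs between $\theta$ and $\theta'$, which proves item 2.

Finally, every gain of $G_1$ is at least $2\gamma$ from every gain of $G_2$. The two success events are thus disjoint, and succeeding on both models requires $\mathrm{TV}\ge1/2$. For fixed $m$, (4) excludes this when $T\le c_m\varepsilon^{-4m}$ and $\varepsilon$ is small. For $m=\lfloor1/(\mathrm eC_0\varepsilon^2)\rfloor$ we have $\eta\le e^{-m}$, so (4) tends to zero uniformly over $T\le e^m$. ∎

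### Proof of Remark 2

Let $Q,Q'$ be the stationary laws of $(U,W)$ under the two models. Let $E$ be the event that $U(1),U(T),W(1),W(T)$ all lie in $[-4,4]$. Each has variance at most $2$, so $Q(E)\ge1/2$.

A zero boundary state multiplies the density of a trajectory by $p_{\mu_{m,\varepsilon}}(0,x)/f_m(x)$. Here $f_m$ is the stationary density and $x$ is the state next to that boundary. Both densities are centered Gaussian mixtures with variances bounded above and away from zero. The ratio is therefore at least a constant on $[-4,4]$.

The two laws with zero boundary states thus dominate $cQ$ and $cQ'$ on $E$. The error probabilities of any randomized test sum to at least
$$
c\,\big(Q(E)-\mathrm{TV}(Q,Q')\big)\ge c/4.\qquad∎
$$

### Proof of Lemma 3

Rescale all four subsystems as in (5), each about its own nominal gain. For large $n$, we have $|\alpha_n|\le K$ and $|\beta_n|\le3K$. Pass to a subsequence along which all atoms and weights converge. Since $P_i-1=\varepsilon_n\beta_{n,i}/(1-A_i^2)$, the spread condition gives $\operatorname{Var}\beta\ge(1-q)^2$.

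Consider first any one of the subsystems, with nominal gain $a$, run causally. We drop the index $n$. Given the modes, $x(t)$ has variance $1+\varepsilon b(t)$, where

$$
b(t)=A(t)^2b(t-1)+\beta(t),\qquad\text{so}\qquad b(t)=\sum_{j\ge0}q^j\beta(t-j)+\mathcal O(\varepsilon)
$$

uniformly over mode sequences. The conditional covariance of $x(0)$ and $x(h)$ is $(1+\varepsilon b(0))A(1)\cdots A(h)$. Hence $Z=\xi_0x(0)+\xi_1x(h)$ is conditionally centered Gaussian with variance

$$
V=V_0+\varepsilon\Big[b(0)(\xi_0+a^h\xi_1)^2+\sum_{j=1}^h\big(2a^{h-1}\alpha(j)\xi_0\xi_1+q^{h-j}\beta(j)\xi_1^2\big)\Big]+\mathcal O(\varepsilon^2),\tag{A.4}
$$

where $V_0$ is deterministic.

The identity $\mathbb Ee^{vZ}=\mathbb Ee^{v^2V/2}$ gives $\kappa_{2r}(Z)=(2r-1)!!\,\kappa_r(V)$. The $h+1$ summands in the bracket are independent and uniformly bounded. For $r\ge2$, it follows that

$$
\frac{\kappa_{2r}(Z)}{(2r-1)!!\,\varepsilon^r}\longrightarrow\varphi_r(\xi_0+a^h\xi_1)^{2r}+\sum_{j=0}^{h-1}\kappa_r\big(2a^{h-1}\alpha\xi_0\xi_1+q^j\beta\xi_1^2\big).\tag{A.5}
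$$

For an anticausal subsystem, exchange $\xi_0$ and $\xi_1$.

Fix $1\le l<r\le k$. Summing a geometric series, the coefficient of $\xi_0^l\xi_1^{2r-l}$ in (A.5) is

$$
\Big[\tbinom{2r}{l}\varphi_r-B\Big]a^{(2r-l)h}+Ba^{lh},\qquad B=\frac{2^l\binom rl\kappa_{l,r-l}}{a^l(1-q^{r-l})}.\tag{A.6}
$$

In the anticausal case, the sum in (A.5) is divisible by $\xi_0^r$. The coefficient is then just $\binom{2r}{l}\varphi_ra^{lh}$.

Now compare $\theta_n$ with $\theta_n'$. Output cumulants of order $2r\ge4$ are the sums of those of the two states. They are polynomials in uniformly bounded moments, so they differ between the models by $o(\varepsilon_n^k)$. The sums of the limits (A.5) therefore agree for $h=0,1,2,3$.

For the chosen coefficient, this says that a linear combination of the $h$-th powers of

$$
a_1^{2r-l},\qquad a_1^l,\qquad a_2^{2r-l},\qquad a_2^l
$$

vanishes for $h=0,1,2,3$. The first number is strictly smaller than the other three. After merging equal numbers, the Vandermonde determinant shows that its coefficient is zero.

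Only the causal subsystem of $\theta_n$ contributes to that coefficient. By (A.6), it satisfies $B=\binom{2r}l\varphi_r$. The cases $l=1$ and $l=2$ are (6) and (7). ∎

### Proof of Lemma 4

Center $\alpha$ and $\beta$. This leaves (6) and (7) unchanged, and now $|\beta|\le6K$. Put

$$
M(z)=\mathbb Ee^{z\beta},\qquad\mathbb E_zY=\mathbb E[Ye^{z\beta}]/M(z),\qquad L(z)=\mathbb E_z\beta,\qquad J(z)=\mathbb E_z\alpha.
$$

The coefficients of $z^{r-1}/(r-1)!$ in $L$ and $J$ are $\kappa_r(\beta)$ and $\kappa_{1,r-1}$, respectively.

*Item 1.* Suppose that (6) holds up to $r=m^2$. Then

$$
J(z)-qJ(qz)-aL(z)+aL(qz)=\mathcal O(z^{m^2}).
$$

Multiplied by $M(z)M(qz)$, the left side is a linear combination of at most $m^2$ exponentials. Its first $m^2$ Taylor coefficients vanish, so it is identically zero.

Consequently, $H=L-aJ$ satisfies $H(z)-qH(qz)=(1-q)L(z)$ on $\mathbb R$. Since $H$ is bounded, iteration gives

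$$
H(z)=(1-q)\sum_{j\ge0}q^jL(q^jz).
$$

The function $L$ increases strictly to $\beta_+$, the largest value of $\beta$. Hence $H(z)\to\beta_+$ as $z\to\infty$. For $z\ge1$, choose $j$ with $q<q^jz\le1$. Keeping only that term yields

$$
\beta_+-H(z)\ge(1-q)\,q\,(\beta_+-L(1))/z.
$$

However, $H(z)=\mathbb E_z(\beta-a\alpha)$ approaches its limit exponentially fast, because $\beta$ takes finitely many values. This is a contradiction.

*Item 2.* Since $\beta$ is not constant, collinearity means that $\alpha=\sigma\beta$ for some $\sigma$. Relation (6) becomes

$$
\Big(\sigma-a\,\frac{1-q^{r-1}}{1-q^r}\Big)\kappa_r(\beta)=0.
$$

Suppose that it holds for $2\le r\le2m$. The bracket vanishes at $r=2$ and is strictly decreasing in $r$. Thus $\kappa_r(\beta)=0$ for $3\le r\le2m$, and $\beta$ shares its first $2m$ moments with a nondegenerate Gaussian variable.

Take a monic polynomial of degree $m$ that vanishes at all values of $\beta$. Its square has mean zero under $\beta$ and positive mean under the Gaussian law, a contradiction.

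*Item 3.* The argument derives an approximate identity of Stein type and tests it on polynomials. Let $a\le1/2$, and suppose that (6) and (7) hold up to $r=2m$. Implied constants depend only on $m$ and $K$.

Put $\zeta=\alpha-a\beta$, and write $\tilde\kappa_{l,j}$ for the joint cumulants of $(\zeta,\beta)$. Substituting (6) and (7) gives

$$
\tilde\kappa_{1,r-1}=-a(1-q)q^{r-1}\varphi_r=\mathcal O(a^3),\qquad2\le r\le2m,
$$

$$
\tilde\kappa_{2,r-2}=q\varphi_r\Big[\frac{1-q^{r-2}}{2(r-1)}-(1-q)^2q^{r-2}\Big]=\frac{q\,\kappa_r(\beta)}{2(r-1)}+\mathcal O(q^2),\qquad3\le r\le2m.
$$

Near zero, $\mathbb E_z\zeta^2=(\mathbb E_z\zeta)^2+\sum_{r\ge2}\tilde\kappa_{2,r-2}z^{r-2}/(r-2)!$. Put $c_0=\mathbb E\zeta^2-q\kappa_2(\beta)/2$. The Taylor coefficients of

$$
L(z)-\frac2q\,z\,\mathbb E_z(\zeta^2-c_0)
$$

up to degree $2m-1$ are then $\mathcal O(q)$. Multiply by $M(z)$ and compare coefficients. For every polynomial $g$ of degree at most $2m-1$, this gives

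$$
\mathbb E[\beta g(\beta)]=\frac2q\,\mathbb E[(\zeta^2-c_0)g'(\beta)]+\mathcal O(q\|g\|),\tag{A.7}
$$

where $\|g\|$ is the sum of the moduli of the coefficients of $g$.

If the claim were false, there would be such pairs $(\alpha_n,\beta_n)$ with $a=a_{(n)}\to0$. List the values of $\beta_n$ as $b_{1,n},\dots,b_{m,n}$, with repetitions if necessary. Along a subsequence, they converge to $b_1,\dots,b_m$ and their weights converge. The limit variable $\beta$ is centered and has variance at least $1$.

Let $S$ be any polynomial of degree at most $m-2$. Apply (A.7) with
$$
g_n(0)=0,\qquad g_n'(u)=S(u)\prod_i(u-b_{i,n}).
$$
The first term on the right of (A.7) is exactly zero, and $\|g_n\|$ is bounded. Passing to the limit and using $\mathbb E\beta=0$, we get

$$
\mathbb E[\beta g(\beta)]=0\quad\text{whenever }\deg g\le2m-1\text{ and }\prod_i(u-b_i)\text{ divides }g'.\tag{A.8}
$$

If the $b_i$ are distinct, Hermite interpolation provides such a $g$ with $g(b_i)=b_i$ and $g'(b_i)=0$. Then (A.8) gives $\mathbb E\beta^2=0$, a contradiction.

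Otherwise, say $b_1=b_2$, take $g'(u)=(u-b_1)^2\prod_{i\ge3}(u-b_i)^2$. This $g$ is admissible in (A.8) and strictly increasing. Hence $\mathbb E[\beta g(\beta)]>0$, again a contradiction. ∎

### Proof of Theorem 2

The models of Theorem 1 are collinear and belong to the class for small $\varepsilon$. Thus $T^\star\ge T^\star_{\rm lin}\ge c\varepsilon^{-4m}$.

For the upper bounds, take $k=m^2$ in general, and $k=2m$ in the collinear case or when $a_1\le a_\star$. For $m=2$, these choices coincide.

For all small $\varepsilon$, the two sets of moment vectors are at distance at least $c\varepsilon^k$. Otherwise Lemma 3 would produce a pair $(\alpha,\beta)$ contradicting Lemma 4. In the collinear case the limit pair is collinear, because (5) is an affine function of $(A,\Sigma)$ up to an error $\mathcal O(\varepsilon_n)$.

It remains to bound the sampling error. For small $\varepsilon$, all gains have modulus at most a fixed $\rho<1$. Truncating the series for $x_c(t)$ and $x_a(t)$ after $N$ terms changes them by at most $C\rho^N$ in $L^{4k}$.

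Let $Y_t=y(t)^iy(t+h)^j$, with $i+j\le2k$ and $0\le h\le3$. By Hölder's inequality, $Y_t$ is within $C\rho^N$ in $L^2$ of a function of the driving variables indexed by $[t-N,t+3+N]$. Such functions are independent when their windows are disjoint. Hence
$$
|\operatorname{Cov}(Y_0,Y_t)|\le C\rho^{|t|/3},
$$
and the empirical moment vector has mean squared error at most $C/T$, uniformly over the class.

By Chebyshev's inequality, $T=\lceil C\varepsilon^{-2k}\rceil$ samples make the error smaller than half the separation with probability at least $3/4$. The test then returns the correct nominal gain, with error at most $K\varepsilon<\gamma$. ∎
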